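\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\bm{\gamma}_j^\top}
\newcommand{\gb}{\overline{\bm{\gamma}}_j^\top}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mall}{\mathbf{m}_{\mathrm{all}}}
\newcommand{\mae}{\mathbf{m}_{\mathrm{ae}}}

\title{Measurement Numbers in Phase-only Reconstruction:\\ Short Proofs via Real Planes and Full Spark}
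\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the number of rows that $\A\in\C^{m\times d}$ must have for the phases of $\A\x$ to determine $\x\in\C^d$ up to a positive factor. For $d\ge2$, Chen and Ng proved that this number lies between $2d$ and $4d-2$ if every signal is to be recovered, and equals $2d-1$ if almost every signal is to be recovered. We give short, self-contained proofs of their theorems. Recovery of all signals fails exactly when some real plane contains a non-zero null vector of each row, and both bounds follow from this by counting. The result on almost all signals reduces to one linear system that can be solved by inspection. The same arguments yield the sharper bounds $3d-2$ and $4d-4$, which are familiar from phase retrieval, and show that every full spark matrix with at least $2d-1$ rows recovers almost all signals.
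\end{abstract}

\section{Introduction}

How much of a signal survives when only the phases of its linear measurements are kept? For real signals and Fourier measurements, the question goes back to Hayes, Lim and Oppenheim \cite{HLO,OL}. It has since been studied for random measurements in compressed sensing \cite{JF}. Chen and Ng \cite{CN} treated complex signals and an arbitrary matrix $\A\in\C^{m\times d}$. Put $\sgn(a)=a/|a|$ for $a\ne0$ and $\sgn(0)=0$, and apply $\sgn$ to vectors entry by entry. The signals that $\A$ recovers form the set
\[
\W_\A=\{\x\in\C^d:\ \sgn(\A\y)=\sgn(\A\x)\ \Longrightarrow\ \y=t\x\text{ for some }t>0\}.
\]
The matrix is called \emph{magnitude retrievable} if $\W_\A=\C^d$. Let $\mall(d)$ be the least $m$ for which such a matrix exists, and let $\mae(d)$ be the least $m$ for which $\W_\A$ can have full Lebesgue measure. For $\cS\subset[m]=\{1,\dots,m\}$, write $\A^\cS$ for the submatrix with rows indexed by $\cS$. The main result of Chen and Ng is the following.

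\begin{theoremA}[{\cite[Theorems 3--5]{CN}}]\leavevmode
\begin{enumerate}
\item[(i)] If $m\ge4d-2$, almost every $\A\in\C^{m\times d}$ is magnitude retrievable.
\item[(ii)] If $d\ge2$, then $\mall(d)\ge2d$.
\item[(iii)] If $m\le2d-2$, then $\W_\A$ is a nowhere dense null set for every $\A$. If $m\ge2d-1$ and $\A$ is generic, then $\W_\A\cap\ker(\A^\cS)$ is generic in $\ker(\A^\cS)$ for every $\cS\subset[m]$. Hence $\mae(d)=2d-1$.
\end{enumerate}
\end{theoremA}

The original proof uses a canonical form for $\A$, two discriminant matrices and six lemmas. A second proof can be assembled from the literature on phase retrieval \cite{BCMN,CEHV,Fink} and on amoebas of linear spaces \cite{DEPRY}, but the work is then done inside the quoted theorems.

Our aim is a direct proof of all of Theorem A that uses only linear algebra and one textbook fact about rational functions. It has two parts.
\begin{itemize}
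\item A matrix fails to be magnitude retrievable exactly when each of its rows collapses one and the same real plane (Lemma \ref{plane}). Counting parameters then gives (i), with $4d-4$ in place of $4d-2$ when $d\ge2$ (Theorem \ref{upper}). Counting equations gives (ii), with $3d-2$ in place of $2d$ (Theorem \ref{lower}).
\item Part (iii) holds for every matrix in which any $d$ rows are independent (Theorem \ref{ae}). This hypothesis is inherited by the subspaces $\ker(\A^\cS)$, so only $\cS=\varnothing$ needs an argument. That case becomes a short computation once $\x$ and $\overline{\x}$ are treated as independent variables.
\end{itemize}
The contribution lies in the proofs, since the sharper statements can also be derived from the works just cited.

Notation is fixed below, and Section \ref{sec2} contains two uniqueness conditions. Parts (i) and (ii) are proved in Section \ref{sec3}, and part (iii) in Section \ref{sec4}. Section \ref{sec5} compares the arguments with earlier ones and records the ideas we have borrowed. Section \ref{sec6} concludes.

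\subsection{Preliminaries and notation}

The rows of $\A$ are $\g=(\gamma_{j1},\dots,\gamma_{jd})$, $j\in[m]$. A \emph{real line} or \emph{real plane} is an $\R$-linear subspace of real dimension one or two.

As in \cite{CN,CEHV}, a subset of a complex vector space is \emph{generic} if it contains a non-empty real Zariski open set. Equivalently, it contains a set $\{p\neq0\}$, where $p$ is a non-zero polynomial in the real and imaginary parts of the coordinates. We may allow $p$ to have complex coefficients, since it can be replaced by $|p|^2$. A generic set has full measure, and a finite intersection of generic sets is generic.

A matrix with $m\ge d$ has \emph{full spark} if all its $d\times d$ minors are non-zero. Such matrices form a generic set, because each minor is a non-zero polynomial.

The textbook fact that we need is this.
\begin{itemize}
\item[(F)] If $n<N$ and $f=(f_1,\dots,f_N)$ consists of real rational functions of $n$ variables, then some non-zero polynomial on $\R^N$ vanishes on the image of $f$.
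\end{itemize}
Indeed, the field $\R(t_1,\dots,t_n)$ has transcendence degree $n$, so $f_1,\dots,f_N$ are algebraically dependent.

\section{Uniqueness conditions}\label{sec2}

We begin with a single signal. For $\x\in\C^d$ define
\begin{equation}\label{L}
L(\x)=\{\y\in\C^d:\ \g\y\in\R\cdot\g\x\ \text{ for all }j\in[m]\}.
\end{equation}
This is an $\R$-linear subspace containing $\x$. The first lemma is the linearization behind \cite[Lemma 1]{CN}, stated in the signal space.

\begin{lem}\label{line}
A non-zero $\x$ belongs to $\W_\A$ if and only if $L(\x)=\R\x$.
\end{lem}

\begin{proof}
Let $\x\in\W_\A$ and $\y\in L(\x)$. For small $\varepsilon>0$, each entry of $\A(\x+\varepsilon\y)$ is a positive multiple of the corresponding entry of $\A\x$. Hence $\x+\varepsilon\y\in\R\x$, and so $\y\in\R\x$.

Conversely, let $L(\x)=\R\x$. Then $\A\x\ne\bm0$, as otherwise $\ii\x\in L(\x)$. A signal with the same phases as $\x$ lies in $L(\x)$, so it equals $t\x$ with $t$ real. Any non-zero entry of $\A\x$ shows that $t>0$.
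\end{proof}

We say that a row $\g$ \emph{collapses} a real plane $P\subset\C^d$ if it maps $P$ into a real line of $\C$. By rank--nullity, this means that $\g\w=0$ for some non-zero $\w\in P$.

\begin{lem}\label{plane}
The matrix $\A$ fails to be magnitude retrievable if and only if some real plane is collapsed by every row of $\A$.
\end{lem}

\begin{proof}
On such a plane each $\sgn(\g\x)$ takes at most three values, so $\sgn(\A\x)$ takes finitely many. The plane contains infinitely many rays, and two of them must have the same phases.

Conversely, suppose that two signals have the same phases and are not positive multiples of each other. Neither lies in $\W_\A$, and one of them, say $\x$, is non-zero. By Lemma \ref{line}, $L(\x)$ contains a real plane. Every row collapses this plane, by (\ref{L}).
\end{proof}

\begin{rem}
The rank tests of \cite[Theorems 1--2]{CN} are Lemma \ref{line} in coordinates. Write $\mathrm N(\cdot)$ for the support of a vector. The first discriminant matrix of \cite{CN} represents the map $(\y,\bm\lambda)\mapsto\A\y+\mathrm{diag}(\A\x)\bm\lambda$ on $\C^d\times\R^m$, so its rank is $2d+|\mathrm N(\A\x)|-\dim L(\x)$. The second is defined when $\A^{[d]}$ is the identity. It expresses (\ref{L}) in the real unknowns $y_k/\sgn(x_k)$, $k\in\mathrm N(\x)$, so its rank is $|\mathrm N(\x)|-\dim L(\x)$. We shall need neither matrix.
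\end{rem}

\section{Recovery of all signals}\label{sec3}

When $d=1$, every non-zero $\A$ is magnitude retrievable, because a non-zero row collapses no plane. Theorem A(i) therefore follows from the next result.

\begin{theorem}\label{upper}
If $d\ge2$ and $m\ge4d-4$, then a generic $\A\in\C^{m\times d}$ is magnitude retrievable.
\end{theorem}

\begin{proof}
Suppose that $\A$ is not magnitude retrievable. By Lemma \ref{plane}, there are non-zero vectors $\w_1,\dots,\w_m$ in one real plane with $\g\w_j=0$ for all $j$.

Three distinct lines in a real plane have the form $\R\uu$, $\R\vv$, $\R(\uu+\vv)$ for some basis $\uu,\vv$: decompose a non-zero vector of the third line along the first two. Apply this to three distinct lines whose union contains $\w_1,\w_2,\w_3$. After rescaling each $\w_j$ by a real number, we have
\begin{equation}\label{w}
\w_j\in\{\uu,\vv,\uu+\vv\}\quad(j\le3),\qquad
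\w_j\in\{\vv,\uu+t_j\vv\}\ \text{ with }t_j\in\R\quad(j>3).
\end{equation}
Dividing all these vectors by a non-zero entry of $\uu$, we may also assume that one entry of $\uu$ equals $1$. For each $j$, pick a non-zero entry $w_{jk_j}$ of $\w_j$. Then $\g\w_j=0$ reads
\begin{equation}\label{solve}
\gamma_{jk_j}=-\frac1{w_{jk_j}}\sum_{k\ne k_j}\gamma_{jk}w_{jk}.
\end{equation}

There are finitely many possibilities for the position of the entry $1$, the alternatives in (\ref{w}), and the indices $k_j$. Once they are fixed, (\ref{w}) and (\ref{solve}) express the $2md$ real coordinates of $\A$ as rational functions of
\[
\underbrace{(4d-2)}_{\uu,\ \vv}\ +\ \underbrace{(m-3)}_{t_4,\dots,t_m}\ +\ \underbrace{m(2d-2)}_{\gamma_{jk},\ k\ne k_j}\ =\ 2md-(m-4d+5)\ <\ 2md
\]
real variables. By (F), all matrices that are not magnitude retrievable lie in the union of the zero sets of finitely many non-zero polynomials.
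\end{proof}

For the lower bound we construct a collapsed plane directly, adapting an argument of Finkelstein \cite{Fink} for intensity measurements. Since $3d-2\ge2d$ for $d\ge2$, this proves Theorem A(ii).

\begin{theorem}\label{lower}
For every $d$, $\mall(d)\ge3d-2$.
\end{theorem}

\begin{proof}
Let $m\le3d-3$, and choose $\x\ne\bm0$ with $\g\x=0$ for all rows of index $j<d$. Among the real linear equations
\[
\Im\big(\overline{\g\x}\cdot\g\y\big)=0,\qquad j\in[m],
\]
in the unknown $\y\in\C^d\cong\R^{2d}$, at most $2d-2$ are non-trivial. So there is a solution $\y\notin\R\x$. The equations say that every row collapses $\R\x+\R\y$, and Lemma \ref{plane} applies.
\end{proof}

\section{Recovery of almost all signals}\label{sec4}

Full spark matrices are generic, so the following theorem contains Theorem A(iii).

\begin{theorem}\label{ae}
If $m\le2d-2$, then $\W_\A$ lies in a finite union of proper subspaces of $\C^d$. If $m\ge2d-1$ and $\A$ has full spark, then $\W_\A\cap\ker(\A^\cS)$ is generic in $\ker(\A^\cS)$ for every $\cS\subset[m]$. In particular, $\mae(d)=2d-1$.
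\end{theorem}

We first treat the case $\cS=\varnothing$.

\begin{lem}\label{spark}
If $m\ge2d-1$ and $\A$ has full spark, then $\W_\A$ is generic in $\C^d$.
\end{lem}

\begin{proof}
For parameters $\x,\w\in\C^d$, consider the $2d-1$ complex linear equations
\begin{equation}\label{sys}
(\gb\w)(\g\y)=(\g\x)(\gb\z),\qquad j\in[2d-1],
\end{equation}
in the unknown $(\y,\z)\in\C^{2d}$. One solution is $(\y,\z)=(\x,\w)$.

Choose $\x\ne\bm0$ with $\g\x=0$ for $j<d$, and $\w\ne\bm0$ with $\gb\w=0$ for $d<j\le2d-1$. By full spark, these conditions determine $\x$ and $\w$ up to complex scalars, and all the other numbers $\g\x$ and $\gb\w$ are non-zero. The equations with $j<d$ now give $\y=s\x$, those with $j>d$ give $\z=t\w$, and the one with $j=d$ gives $s=t$. Thus (\ref{sys}) has rank $2d-1$ for this choice. Hence some maximal minor $p(\x,\w)$ of its coefficient matrix is a non-zero polynomial.

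The change of variables $(\x,\w)=(\bm\xi+\ii\bm\eta,\bm\xi-\ii\bm\eta)$ is invertible, so $p(\x,\overline\x)$ is a non-zero polynomial in $\Re\x$ and $\Im\x$. Now let $\x\neq\bm0$ be any signal with $p(\x,\overline\x)\ne0$, and take $\w=\overline\x$. The solutions of (\ref{sys}) are then the multiples of $(\x,\overline\x)$. If $\y\in L(\x)$, then $(\y,\overline\y)$ is a solution. So $(\y,\overline\y)=c(\x,\overline\x)$, which forces $c\in\R$. By Lemma \ref{line}, $\x\in\W_\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ae}]
Let $m\le2d-2$, and let $\x\ne\bm0$ lie outside the kernels of the non-zero rows. Each row imposes at most one real equation in (\ref{L}). Hence $\dim L(\x)\ge2d-m\ge2$, and $\x\notin\W_\A$ by Lemma \ref{line}.

Now let $m\ge2d-1$, let $\A$ have full spark, and put $s=|\cS|$. If $s\ge d$, then $\ker(\A^\cS)=\{\bm0\}\subset\W_\A$. If $s<d$, let the columns of $\Q\in\C^{d\times(d-s)}$ be a basis of $\ker(\A^\cS)$, and set $\B=\A^{[m]\setminus\cS}\Q$. This matrix has $m-s\ge2(d-s)-1$ rows. It has full spark: if $d-s$ of its rows annihilate $\z$, then $d$ rows of $\A$ annihilate $\Q\z$, so $\z=\bm0$. By Lemma \ref{spark}, $\Q\W_\B$ is generic in $\ker(\A^\cS)$.

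It remains to check that $\Q\W_\B\subset\W_\A$. Let $\z\in\W_\B$ and $\sgn(\A\y)=\sgn(\A\Q\z)$. The rows in $\cS$ give $\A^\cS\y=\bm0$, so $\y=\Q\z'$ for some $\z'$. The other rows give $\sgn(\B\z')=\sgn(\B\z)$, so $\y$ is a positive multiple of $\Q\z$.
\end{proof}

This completes the proof of Theorem A.

\begin{rem}
Theorem \ref{ae} applies to explicit matrices. For instance, the Fourier matrix $[e^{-\ii k\omega_j}]_{j\in[2d-1],\,k\in[d]}$ has full spark whenever the frequencies $\omega_j$ are distinct modulo $2\pi$, by Vandermonde's formula.
\end{rem}

\section{Comparison with earlier proofs}\label{sec5}

Nothing in this section is used in the proofs above.

\subsection{The proof of Chen and Ng}

The idea of bounding the set of bad matrices by a parameter count is due, in phase retrieval, to Balan, Casazza and Edidin \cite{BCE}. Solving for one entry in each row, as in (\ref{solve}), is taken from \cite[Lemma 2]{CN}. There the count runs over pairs of indistinguishable signals, for matrices whose top block is the identity. It needs column permutations and two kinds of row formula, and a further step transfers the result to general matrices. Counting planes treats all matrices at once, with the single formula (\ref{solve}). It also discards two parameters, the positions of the two rays within their plane, and this accounts for the gain from $4d-2$ to $4d-4$.

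For (ii), Chen and Ng construct a signal at which a row of their second discriminant matrix vanishes. Lemma \ref{plane} removes the need for that matrix and for its rank criterion.

For (iii), they exhibit one good matrix and pass to generic matrices by a rank argument. This is repeated for a Schur complement attached to each $\cS$, and then again in the signal variable \cite[Lemmas 3--6 and Theorem 5]{CN}. In Section \ref{sec4} the matrix never varies, and one polynomial in $\x$ does the work.

\subsection{Phase retrieval}

Bandeira, Cahill, Mixon and Nelson \cite[Theorems 4--5]{BCMN} showed that $|\A\x|$ determines every $\x$ up to a unimodular factor if and only if a version of phase-only injectivity holds. In their version, phases are read modulo $\pi$ and vanishing measurements are ignored. This condition amounts to the absence of a plane collapsed by all rows, so their result is the closest precedent for Lemma \ref{plane}. The link is polarization. For $\uu=\x+\y$ and $\vv=\ii(\x-\y)$,
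\[
\Im\big(\overline{\g\uu}\cdot\g\vv\big)=|\g\x|^2-|\g\y|^2,
\]
and $\uu,\vv$ are dependent over $\R$ exactly when $\y=c\x$ with $|c|=1$. By Lemma \ref{plane}, the magnitude retrievable matrices are therefore precisely the phase retrievable ones.

Under this equivalence, Theorem \ref{lower} is the bound of \cite{Fink}, and Theorem \ref{upper} is the theorem of Conca, Edidin, Hering and Vinzant \cite[Theorem 1.1]{CEHV}. The latter is proved there by lifting to Hermitian matrices of rank at most two and complexifying an incidence variety. Its dimension is then computed from the dimension of a determinantal variety and the theorem on dimensions of fibres. The proof of Theorem \ref{upper} needs none of these steps.

\subsection{Amoebas of linear spaces}

If $\A\x$ has no zero entry, the differential of the map $\x\mapsto\log|\A\x|$ has kernel $\ii L(\x)$. Draisma, Eggleston, Pendavingh, Rau and Yuen \cite[Theorem 1.3.1]{DEPRY} expressed the maximal rank of this differential in terms of the matroid of $\A$. For full spark matrices their formula gives $\min\{m,2d-1\}$, which with Lemma \ref{line} implies Lemma \ref{spark}. Their theorem is much more general, and its proof combines tangent spaces of manifolds of fixed-rank maps with an induction on the number of rows.

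Our proof of Lemma \ref{spark} joins two older devices. Treating a vector and its conjugate as independent is the usual complexification, applied to the measurement vectors in \cite{CEHV}. Two signals annihilated by the first $d-1$ and the last $d-1$ of $2d-1$ rows appear in \cite[Proposition 3.6]{BCE}, where they show that phase retrieval fails. Used as values of $\x$ and of its decoupled conjugate, they show that phase-only recovery succeeds.

\section{Concluding remarks}\label{sec6}

We have derived Theorem A from the spaces $L(\x)$ by a parameter count, an equation count and the system (\ref{sys}). The proofs give $3d-2\le\mall(d)\le4d-4$ for $d\ge2$, and they replace the generic matrix in part (iii) by any full spark matrix.

Chen and Ng asked for tighter bounds on $\mall(d)$. By Section \ref{sec5}, this is the minimal measurement problem of complex phase retrieval, so the results on that problem carry over. For example, $\mall(d)=4d-4$ when $d=2^k+1$ by \cite[Proposition 5.4]{CEHV}, and Theorem \ref{upper} is sharp in those dimensions. For almost all signals the two problems differ: $2d-1$ phases suffice, while a recent preprint of Xu \cite{Xu} shows that $2d$ magnitudes are needed when $d\ge2$.

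\begin{thebibliography}{99}

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356. Numbering as in arXiv:math/0412411.

\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, Saving phase: Injectivity and stability for phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 37 (2014), 106--125. Numbering as in arXiv:1302.4618.

\bibitem{CN} J. Chen and M. K. Ng, Signal reconstruction from phase-only measurements: Uniqueness condition, minimal measurement number and beyond, \emph{SIAM J. Appl. Math.} 83 (2023), 1341--1365. Numbering as in arXiv:2109.04365.

\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, An algebraic characterization of injectivity in phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 38 (2015), 346--356. Numbering as in arXiv:1312.0158.

\bibitem{DEPRY} J. Draisma, S. Eggleston, R. Pendavingh, J. Rau and C. H. Yuen, The amoeba dimension of a linear space, arXiv:2303.13143 (2023).

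\bibitem{Fink} J. Finkelstein, Pure-state informationally complete and ``really'' complete measurements, \emph{Phys. Rev. A} 70 (2004), 052107.

\bibitem{HLO} M. H. Hayes, J. S. Lim and A. V. Oppenheim, Signal reconstruction from phase or magnitude, \emph{IEEE Trans. Acoust. Speech Signal Process.} 28 (1980), 672--680.

\bibitem{JF} L. Jacques and T. Feuillen, The importance of phase in complex compressive sensing, arXiv:2001.02529 (2020).

\bibitem{OL} A. V. Oppenheim and J. S. Lim, The importance of phase in signals, \emph{Proc. IEEE} 69 (1981), 529--541.

\bibitem{Xu} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003 (2026).

\end{thebibliography}
\end{document}
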